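\documentclass[11pt]{article}

\usepackage{booktabs}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\fpt}{\ensuremath{\mathrm{FPT}}}
\newcommand{\wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\calR}{\ensuremath{\mathcal{R}}}
\newcommand{\calL}{\ensuremath{\mathcal{L}}}
\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\ssum}{$\alpha$-\textsc{Subset Sum}}
\newcommand{\tdm}{\textsc{3DM}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\rank}{rank}

\title{Algorithms and Lower Bounds for Destructive Shift Bribery
under Arbitrary Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

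\begin{document}
\maketitle

\begin{abstract}
  In \dsb{}, a briber with a limited budget pays voters to move a despised
  candidate down their rankings, so that this candidate is no longer the unique
  winner. Kaczmarczyk and Faliszewski showed that the problem is in \p{} for
  scoring rules with unary scores. We analyze it for every polynomial-time
  computable scoring rule, with scores and prices in binary. The key quantity is
  the rank $r$ of the scoring vector: the least number of values whose signed
  subset sums include all the differences between consecutive scores. For $m$
  candidates and $n$ voters, we solve the problem in time $(nm)^{O(r)}$ times a
  polynomial. Under the almost-everywhere form of the Exponential Time
  Hypothesis, we show that each scoring rule requires time $2^{\Omega(r)}/m$.
  Under the same hypothesis, the problem is \np-complete exactly for the rules of
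  polynomially large rank, it is solvable in quasi-polynomial time exactly for
  the rules of polylogarithmic rank, and it is \np-intermediate for some pure
  rules. If the scores are the initial terms of a rational sequence that
  satisfies a linear recurrence with polynomial coefficients, then we obtain an
  unconditional dichotomy: the problem is in \p{} if the sequence is eventually
  quasi-polynomial, and is \np-complete otherwise. In particular, it is
  \np-complete for the Dowdall rule and for the rule $(2^{m-1},\ldots,2,1)$.
\end{abstract}

\section{Introduction}

We ask for which scoring rules the \dsb{} problem is tractable. Kaczmarczyk and
Faliszewski~\cite{KF} gave a sufficient condition: the problem is in \p{} if the
scores can be written in unary, as for Borda and $k$-Approval. We drop this
restriction. It turns out that a single additive invariant of the scoring vectors
gives both an algorithm and, for each individual rule, a conditional lower bound.
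For polynomially many voters, the exponents of the two bounds differ by a
logarithmic factor.

\textsc{Shift Bribery} is a model of campaigning due to Elkind et al.~\cite{EFS}.
In its destructive form, each voter quotes a price for moving a despised
candidate $d$ back by any given number of positions, and we ask if $d$ can be
deprived of victory within a given budget. The cost of the cheapest such bribery
measures how secure the result of the election is.

Several well-known scoring rules have no short unary encoding. The Dowdall rule,
used in Nauru~\cite{FG}, has vector $(1,\frac12,\ldots,\frac1m)$, whose entries
become exponentially large once we clear the denominators. Geometric rules,
advocated for sports competitions by Kondratev et al.~\cite{KIN}, are another
example. Kaczmarczyk and Faliszewski mention the vector $(2^{m-1},\ldots,2,1)$
explicitly, and they prove two results about large scores: the problem remains in
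\p{} if the prices are unary, and it is \np-complete if the scoring vector is
part of the input. Their reduction writes a \textsc{Partition} instance into the
scoring vector, so it does not apply to any fixed rule. A fixed rule offers one
vector for each number of candidates, and a reduction has to find the structure
that it needs within these vectors.

\subsection{Related Work}

The closest work is that of Kaczmarczyk and Faliszewski~\cite{KF}. Besides the
results above, it covers the Bucklin, Maximin, and Copeland rules, which we do
not revisit. Maushagen et al.~\cite{MNRS} considered the problem for iterative
rules, and Shiryaev et al.~\cite{SYE} considered destructive swap bribery with
unit prices. Constructive shift bribery is \np-hard already for Borda~\cite{EFS}.
Bredereck et al.~\cite{BCFNN} analyzed its parameterized complexity, and
Faliszewski et al.~\cite{FMS} gave an approximation scheme for all scoring rules.

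For pure scoring rules, dichotomies between \p{} and \np-completeness are known
for the possible winner problem~\cite{BD,BR}, for control by adding
voters~\cite{HHS}, and for control by deleting voters and constructive
bribery~\cite{HS}. Hemaspaandra and Schnoor~\cite{HS} conjectured that there is
no such dichotomy for manipulation. We show that, under the Exponential Time
Hypothesis, there is none for our problem.

Our invariant is one of the standard notions of dimension in additive
combinatorics, and we use the standard fact that a maximal dissociated set spans
the remaining elements; see Candela and Helfgott~\cite{CH}. Randolph and
W\k{e}grzycki~\cite{RW} used additive structure to bound the number of states in
dynamic programs for \textsc{Subset Sum}, and we analyze our algorithm in the
same way. Our reductions borrow from Kaczmarczyk and Faliszewski the idea of
making each price equal to the number of points bought, and they use the
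classical encoding of three-dimensional matching by numbers~\cite{GJ}. Finally,
we need a growth estimate for recurrent sequences. It is a variant of the height
gap theorems of Bell et al.~\cite{BNZ,BCNZ}.

\subsection{Our Contribution}

Let $r(m)$ be the rank (Definition~\ref{def:rank}) of the vector that a given
rule uses for $m$ candidates. We write ETH for the Exponential Time Hypothesis
and ae-ETH for its almost-everywhere form (Section~\ref{sec:eth}). Our results,
all for binary prices and the unique-winner model, are as follows.
\begin{enumerate}
\item We solve \dsb{} in time $(2nm+1)^{r(m)}$ times a polynomial. The same
  algorithm runs in polynomial time for all combinations of a constant number of
  unary vectors with arbitrarily large coefficients (Theorem~\ref{thm:alg}).
\item We prove \np-completeness for every rule of polynomially large rank
  (Theorem~\ref{thm:np}) and, under ae-ETH, a lower bound of
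  $2^{\Omega(r(m))}/m$ for every rule (Theorem~\ref{thm:eth}).
\item Under ae-ETH, we characterize the rules for which the problem is
  \np-complete and those for which it is solvable in quasi-polynomial time
  (Theorem~\ref{thm:class}). We do not characterize polynomial time for all
  rules. We show that rank $O(1)$ is sufficient, that rank $O(\log m)$ is
  necessary under ae-ETH, and that, unless $\fpt=\wone$, neither threshold can be
  moved (Theorem~\ref{thm:sharp}).
\item For rules given by linear recurrences with polynomial coefficients, we prove
  an unconditional dichotomy between \p{} and \np-completeness
  (Theorem~\ref{thm:holo}). It settles the Dowdall rule and the geometric rules.
\end{enumerate}

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:results}
we prove the results, one family of rules at a time. In Section~\ref{sec:concl}
we summarize them and list open problems.

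\section{Preliminaries}\label{sec:prelim}

We write $[t]$ for $\{1,\ldots,t\}$ and $|I|$ for the length of an instance $I$,
with all numbers in binary. For parameterized complexity we refer to Cygan et
al.~\cite{Cygan}.

\subsection{Elections and Scoring Rules}

An election has $m$ candidates and $n$ voters, each of whom ranks all the
candidates. A \emph{scoring vector} is a nonincreasing vector
$\alpha=(\alpha_1,\ldots,\alpha_m)$ of rationals. A candidate $c$ receives
$\alpha_i$ points from each voter who ranks $c$ in position $i$, and $\score(c)$
is the total. The winners are the candidates with the highest total. Translating
$\alpha$ or multiplying it by a positive number does not affect the winners, so in
algorithms and reductions we assume that the entries are integers and that
$\alpha_m=0$.

A \emph{scoring rule} is a sequence $\calR=(\alpha^1,\alpha^2,\ldots)$, where
$\alpha^m$ is a scoring vector of length $m$ that is computable in time
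polynomial in $m$. The rule is \emph{pure}~\cite{BD} if each $\alpha^{m+1}$
arises from $\alpha^m$ by inserting one entry, up to translation and positive
scaling.

\begin{definition}\label{def:rank}
  The \emph{gaps} of $\alpha$ are the numbers
  $\delta_\ell=\alpha_\ell-\alpha_{\ell+1}$, $\ell\in[m-1]$. The \emph{rank} of
  $\alpha$ is the least $r$ for which there are rationals $g_1,\ldots,g_r$ such
  that each gap equals $\sum_{t=1}^r\varepsilon_tg_t$ for some
  $\varepsilon_1,\ldots,\varepsilon_r\in\{-1,0,1\}$. For a scoring rule we put
  $r(m)=\rank(\alpha^m)$. The rule has \emph{polynomially large rank} if there is
  $\varepsilon>0$ such that $\max_{m'\le m}r(m')\ge m^\varepsilon$ for all
  sufficiently large $m$.
\end{definition}

The rank is at most $m-1$ and is invariant under translation and positive
scaling.

\begin{example}
  The Borda and $k$-Approval vectors have rank at most one. A vector of integers
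  between $0$ and $H\ge1$ has rank at most $1+\log_2H$, as witnessed by the
  powers of two. Thus rules with polynomially bounded integer scores have rank
  $O(\log m)$. The vector $(2^m,m-2,m-3,\ldots,0)$ has a huge entry, but its rank
  is at most two.
\end{example}

\subsection{Destructive Shift Bribery}

An instance of \dsb{} for a rule $\calR$ consists of an election, a candidate
$d$, a budget $B\in\mathbb N$, and a price function $\rho_v$ for each voter $v$.
If $v$ ranks $d$ in position $i$, then
$\rho_v\colon\{0,\ldots,m-i\}\to\mathbb N$ is nondecreasing, $\rho_v(0)=0$, and
$\rho_v(t)$ is the price of moving $d$ to position $i+t$ while keeping the order
of the other candidates. A \emph{bribery} selects one shift for each voter, and
its cost is the sum of their prices. It is \emph{successful} if afterwards $d$ is
not the unique winner. We ask if there is a successful bribery of cost at most
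$B$.

\subsection{Complexity Assumptions}\label{sec:eth}

By the sparsification lemma~\cite{IPZ}, ETH is equivalent to the following
statement: there is $c>0$ such that every deterministic algorithm for
\textsc{3-SAT}, for infinitely many $N$, needs at least $2^{cN}$ steps on some
formula with at most $N$ clauses. The hypothesis \emph{ae-ETH} is the same
statement with ``all sufficiently large $N$'' in place of ``infinitely many
$N$.'' We use it because a scoring rule may be complicated only for a very sparse
set of values of $m$, whereas ETH says nothing about a prescribed sparse set of
input sizes.

\begin{definition}
  In the \tdm{} problem we are given disjoint copies $X,Y,Z$ of $[q]$ and a set
  of triples from $X\times Y\times Z$, such that each element lies in at most
  three triples. We ask if some of the triples cover each element exactly once.
\end{definition}

This problem is \np-complete, and standard gadgets~\cite{GJ,DF} transform a
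\textsc{3-SAT} formula with $N$ clauses into an instance with
$q=O(N)$.\footnote{First pass to positive \textsc{1-in-3-SAT} by local
replacement~\cite{Schaefer}. For a variable with $k$ occurrences, form a ring of
$2k$ triples in which consecutive triples share an element, alternately from $X$
and from $Y$. The $Z$-elements of the odd triples are the clauses where the
variable occurs, and those of the even triples are private. Take three copies of
the whole structure, with the roles of $X,Y,Z$ rotated, and join the three copies
of each private element by a new triple. An exact cover takes from each ring
either all odd or all even triples, so it exists if and only if some assignment
satisfies exactly one literal per clause.}

\section{Results}\label{sec:results}

We give the algorithm first and then the lower bounds. Next we combine them into
a classification, and finally we apply them to rules given by recurrences. For
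every scoring rule the problem is in \np{}, as we can guess the bribery. We begin
by describing the effect of a single shift.

\begin{observation}\label{obs:gain}
  Fix a candidate $c\ne d$. Moving $d$ from position $i$ to position $j\ge i$ in
  one vote decreases $\score(d)-\score(c)$ by $\alpha_i-\alpha_j+\delta_\ell$ if
  $c$ was in position $\ell+1$ with $i\le\ell<j$, and by $\alpha_i-\alpha_j$
  otherwise.
\end{observation}

Indeed, the candidates that $d$ passes move up by one position, and the others
stay in place. We call this decrease the \emph{gain} of the shift for $c$. It is
nondecreasing in $j$ and is a sum of at most $m$ gaps. A bribery is successful if
and only if, for some $c\neq d$, its total gain for $c$ is at least the initial
value of $\score(d)-\score(c)$.

\subsection{Rules of Low Rank}

The dynamic program of Kaczmarczyk and Faliszewski has a state for each integer
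up to the lead of $d$. It suffices to keep the states that can be reached.

\begin{theorem}\label{thm:alg}
  There is an algorithm that solves each instance $I$ of \dsb{}, with the scoring
  vector $\alpha$ included in $I$, in time
  $(2nm+1)^{\rank(\alpha)}\cdot|I|^{O(1)}$. If
  $\alpha=g_1\beta^1+\cdots+g_k\beta^k$, where the $g_t$ are arbitrary rationals
  and the $\beta^t$ are integer vectors with entries in $[-H,H]$, then its
  running time is also at most $(4nmH+1)^k\cdot|I|^{O(1)}$. The algorithm needs
  neither the rank nor the decomposition.
\end{theorem}
\begin{proof}
  We try each candidate $c\ne d$. For $j=0,\ldots,n$ we store, in a balanced
  search tree, each total gain for $c$ that can be obtained by bribing the first
  $j$ voters, together with the least cost of obtaining it. For $j=0$ the only
  entry has gain $0$ and cost $0$. To pass from $j-1$ to $j$, we combine each
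  entry with each of the at most $m$ shifts of voter $j$, and we keep the least
  cost for each resulting gain. We accept if the last table has an entry of gain
  at least $\score(d)-\score(c)$ and cost at most $B$. This is correct by
  Observation~\ref{obs:gain}.

  It remains to bound the sizes of the tables. Each total gain is a sum of at
  most $nm$ gaps. If $g_1,\ldots,g_r$ witness the rank, then the gain equals
  $\sum_ta_tg_t$ for integers $|a_t|\le nm$, which leaves at most $(2nm+1)^r$
  values. In the second case each gap equals
  $\sum_t(\beta^t_\ell-\beta^t_{\ell+1})g_t$, so the same holds with
  $|a_t|\le2nmH$.
\end{proof}

For $k=1$ we recover the known result on unary scores.

\subsection{Rules of High Rank}

Our hardness proofs have three steps. We show that bribery can express subset sum
questions about gains. Then we show that these questions express \tdm{}, provided
that $\alpha$ contains a configuration that we call a frame. Finally, we show
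that every vector of high rank contains a large frame and that we can find one.

A \emph{plain move} of $\alpha$ is a number $\alpha_i-\alpha_j$ with
$2\le i<j\le m$. A \emph{move} is either a plain move or a number
$\alpha_i-\alpha_j+\delta_\ell$ with $2\le i\le\ell<j\le m$. Moves are always
specified by their indices.

\begin{definition}
  In the \ssum{} problem we are given a list of moves and a target $T$, presented
  as the sum of a second list, which consists of plain moves. Both lists may have
  repetitions. We ask if some sublist of the first list sums to $T$.
\end{definition}

\begin{lemma}\label{lem:embed}
  Given a nonconstant scoring vector $\alpha$ of length $m\ge3$ and an instance
  of \ssum{}, we can construct in polynomial time an equivalent instance of
  \dsb{} with scoring vector $\alpha$.
\end{lemma}
\begin{proof}
  We discard all moves larger than $T$ from the first list and set $B=T$. The
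  candidates are $d$, $p$, and $m-2$ dummies, who fill all the unspecified
  positions. There are four groups of voters.
  \begin{enumerate}
  \item For each move $w$ in the first list, with indices $(i,j)$ or
    $(i,\ell,j)$, there is a voter who ranks $d$ in position $i$. This voter
    ranks $p$ first if the move is plain, and in position $\ell+1$ otherwise.
    Shifts by $1,\ldots,j-i$ positions cost $w$, and longer ones cost $B+1$.
  \item For each voter of the first group there is a voter with the same ranking,
    but with $d$ and $p$ exchanged.
  \item For each plain move $\alpha_i-\alpha_j$ in the second list there is a
    voter who ranks $d$ in position $i$ and $p$ in position $j$.
  \item Let $n'$ be the number of voters so far. We add $n'+1$ blocks of $2(m-2)$
    voters. A block combines each of the two orders of $d$ and $p$ in the top two
    positions with each cyclic shift of a fixed order of the dummies.
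  \end{enumerate}
  Outside the first group, each nonzero shift costs $B+1$. The first two groups
  together treat $d$ and $p$ symmetrically, and so does the fourth one. Hence
  $\score(d)-\score(p)=T$.

  In each block, the advantage of $p$ over each dummy is
  \[
    \sum_{j=3}^m(\alpha_1+\alpha_2-2\alpha_j)\ge\alpha_1-\alpha_m>0.
  \]
  Each of the other $n'$ votes, bribed or not, favors a dummy over $p$ by at most
  $\alpha_1-\alpha_m$. So $p$ stays ahead of all the dummies after every bribery
  of cost at most $B$, and such a bribery is successful if and only if its total
  gain for $p$ is at least $T$.

  If a sublist sums to $T$, then we shift $d$ to position $j$ in each of the
  corresponding votes. Both the cost and the gain equal $T$. Conversely, consider
  a successful bribery of cost at most $B$, and let $W$ be the sum of the moves
  of the voters with nonzero shifts. Its cost is $W$, so $W\le T$. By
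  Observation~\ref{obs:gain} its gain is at most $W$, so $W\ge T$.
\end{proof}

We call numbers $b_1,\ldots,b_k$ \emph{independent} if $\sum_ta_tb_t\ne0$ for
each nonzero vector $a\in\{-2,\ldots,2\}^k$.

\begin{definition}
  A \emph{$q$-frame} of $\alpha$ is a sequence of indices
  \[
    2\le i_1<\cdots<i_q\le\ell_1<\cdots<\ell_q<j_1<\cdots<j_q\le m
  \]
  such that the $3q$ numbers $\alpha_{i_t},\delta_{\ell_t},\alpha_{j_t}$,
  $t\in[q]$, are independent.
\end{definition}

\begin{lemma}\label{lem:frame}
  Given $\alpha$, a $q$-frame of $\alpha$, and an instance of \tdm{} with sets of
  size $q$, we can construct in polynomial time an equivalent instance of \dsb{}
  with scoring vector $\alpha$.
\end{lemma}
\begin{proof}
  For each triple $(x,y,z)$ we take the move
  $\alpha_{i_x}-\alpha_{j_z}+\delta_{\ell_y}$. The target is
  $T=\sum_t(\alpha_{i_t}-\alpha_{j_t})+\sum_t\delta_{\ell_t}$, a sum of $2q$
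  plain moves. Suppose that a set of triples covers each element $e$ exactly
  $n_e$ times. The sum of its moves minus $T$ equals
  \[
    \sum_{x\in X}(n_x-1)\alpha_{i_x}+\sum_{y\in Y}(n_y-1)\delta_{\ell_y}
    -\sum_{z\in Z}(n_z-1)\alpha_{j_z}.
  \]
  As $0\le n_e\le3$, independence implies that this value is zero exactly if all
  $n_e$ equal one. A vector with a frame is nonconstant and has length at least
  three, so Lemma~\ref{lem:embed} completes the proof.
\end{proof}

We build frames greedily. Checking independence is itself a subset sum question,
so we allow the check to be approximate. Suppose that $b_1,\ldots,b_k$ are
independent but $b_1,\ldots,b_k,x$ are not. The coefficient of $x$ in a violating
relation is $\pm1$ or $\pm2$, so the equation
\begin{equation}\label{eq:span}
  2x=a_1b_1+\cdots+a_kb_k
\end{equation}
has an integer solution with $\|a\|_\infty\le4$. For $K\ge4$, a \emph{$K$-test}
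is a procedure that receives $b_1,\ldots,b_k$ and $x$, and either accepts or
rejects $x$. It may accept only if \eqref{eq:span} has no integer solution with
$\|a\|_\infty\le4$. It may reject only if \eqref{eq:span} has an integer solution
with $\|a\|_\infty\le K$.

\begin{lemma}\label{lem:scan}
  There is a polynomial-time algorithm that, given $\alpha$, $q\ge1$, and access
  to a $K$-test, either finds a $q$-frame of $\alpha$ or fails. It can fail only
  if
  \[
    \rank(\alpha)\le1+(3q-1)\lceil\log_3(4K+1)\rceil.
  \]
  In each call to the test, $k<3q$ and $b_1,\ldots,b_k,x$ are plain moves.
\end{lemma}
\begin{proof}
  We examine numbers one by one and keep the list $b_1,\ldots,b_k$ of those
  accepted so far. We reject zero without a call, and we submit every other
  number to the test. Thus the list is always independent. There are three
  phases, and each ends as soon as it has accepted $q$ numbers.
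  \begin{enumerate}
  \item We examine $\alpha_2,\alpha_3,\ldots$, and we denote the accepted indices
    by $i_1,\ldots,i_q$.
  \item We examine $\delta_{i_q},\delta_{i_q+1},\ldots$, and we denote the
    accepted indices by $\ell_1,\ldots,\ell_q$.
  \item We examine $\alpha_{\ell_q+1},\alpha_{\ell_q+2},\ldots$, and we denote
    the accepted indices by $j_1,\ldots,j_q$.
  \end{enumerate}
  Since $\alpha_m=0$, all the nonzero examined numbers are plain moves. If all
  three phases end, then we have a $q$-frame.

  Otherwise some phase runs out of numbers, and we fail with a list
  $b_1,\ldots,b_k$, where $k\le3q-1$. Every examined number $x$, accepted or not,
  satisfies \eqref{eq:span} for this list with $\|a\|_\infty\le K$. Each phase
  starts where the previous one stopped, so every gap other than $\delta_1$ is
  either an examined number or the difference of two examined numbers. Hence it
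  equals $\sum_ta_tb_t/2$ for integers $|a_t|\le2K$. Let
  $h=\lceil\log_3(4K+1)\rceil$. Each such $a_t$ is a combination of
  $1,3,\ldots,3^{h-1}$ with coefficients in $\{-1,0,1\}$. So $\delta_1$ and the
  numbers $3^sb_t/2$, for $0\le s<h$ and $t\in[k]$, witness the claimed bound.
\end{proof}

Lattice reduction gives a polynomial-time test with exponentially large $K$. This
is good enough, because Lemma~\ref{lem:scan} depends only on the logarithm of
$K$.

\begin{theorem}\label{thm:np}
  For every scoring rule of polynomially large rank, \dsb{} is \np-complete.
\end{theorem}
\begin{proof}
  We use two classical polynomial-time algorithms. The first decides if a linear
  equation has an integer solution and, if so, finds a solution and a basis of
  the lattice of integer solutions of the homogeneous equation~\cite{KB}. The
  second is due to Babai~\cite{Babai}. Given a basis of a lattice
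  $\Lambda\subseteq\mathbb Z^k$ and a point $y\in\mathbb Z^k$, it finds
  $v\in\Lambda$ with $\|y-v\|_2\le2^{k/2}\min_{v'\in\Lambda}\|y-v'\|_2$.

  For $k<3q$ and $K=2^{3q+1}$, we obtain a $K$-test as follows. If
  \eqref{eq:span} has no integer solution, then we accept. Otherwise we apply
  Babai's algorithm to one solution $y$ and the homogeneous lattice. The result
  $a=y-v$ is a solution that is at most $2^{k/2}$ times longer than the shortest
  one. We reject if $\|a\|_2\le K$ and accept otherwise. Rejections are clearly
  legal. If some solution has all entries in $[-4,4]$, then
  $\|a\|_2\le4\sqrt k\,2^{k/2}\le2^{k+2}\le K$, so acceptances are legal too.

  We have $4K+1=8^{q+1}+1\le3^{2q+2}$ and $1+(3q-1)(2q+2)<10q^2$. Thus, by
  Lemma~\ref{lem:scan}, we can find a $q$-frame in polynomial time whenever the
  rank is at least $10q^2$.

  Given an instance of \tdm{}, we run this search on $\alpha^3,\alpha^4,\ldots$
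  until it succeeds. As the rank is polynomially large, this happens for some
  $m=O(q^{2/\varepsilon})$. We then apply Lemma~\ref{lem:frame}. This is a
  polynomial-time many-one reduction.
\end{proof}

The frames in this proof have size about $\sqrt{r(m)}$. For a bound on the
running time we can do better, because a hypothetical bribery algorithm provides
an exact test.

\begin{theorem}\label{thm:eth}
  For every scoring rule $\calR$ there is a polynomial $\pi$ with the following
  property. Consider any deterministic algorithm for \dsb{} for $\calR$, and let
  $t(m)\ge1$ bound its running time on instances with $m$ candidates and length
  at most $\pi(m)$. Under ae-ETH, there is $\gamma>0$ such that
  \[
    t(m)\ge2^{\gamma r(m)}/m
  \]
  for all $m\ge2$. If $\calR$ is pure, then ETH suffices to obtain such a bound
  for infinitely many $m$.
\end{theorem}
\begin{proof}
  Equation~\eqref{eq:span} has an integer solution with $\|a\|_\infty\le4$ if and
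  only if the list with eight copies of each $b_t$ has a sublist that sums to
  $2x+4\sum_tb_t$. For the calls made in Lemma~\ref{lem:scan}, this is an
  instance of \ssum{} with lists of length $O(q)$. So Lemma~\ref{lem:embed} and
  the given algorithm implement a $4$-test. With this test, the search for a
  $q$-frame can fail only if the rank is at most $1+3(3q-1)<9q$.

  For each $m\ge3$ we define a procedure $A_m$ for \tdm{}. It gives up if $q>m$
  or if $\alpha^m$ is constant. Otherwise it searches for a $q$-frame of
  $\alpha^m$ as above, and gives up if the search fails. If it finds a frame,
  then it solves the instance using Lemma~\ref{lem:frame} and the given
  algorithm. All the bribery instances involved have $m$ candidates and length
  bounded by a polynomial in $m$, which we take as $\pi$. So $A_m$ runs in time
  $m^{O(1)}t(m)$, it never gives a wrong answer, and it does answer if
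  $r(m)\ge9q$.

  We combine these procedures into one algorithm. In round $j=3,4,\ldots$, we run
  exhaustive search and each of $A_3,\ldots,A_j$ for $j$ steps, and we stop at
  the first answer. We precede this by the reduction from \textsc{3-SAT}, for
  which $q\le CN$ with a constant $C\ge1$. The result is a single correct
  algorithm for \textsc{3-SAT}. For every $m$, it solves all formulas with at
  most $N(m)=\lfloor r(m)/(9C)\rfloor$ clauses in time $(m\,t(m))^{O(1)}$. By
  ae-ETH, for each $m$ either $N(m)$ is below a fixed constant or
  $2^{cN(m)}\le(m\,t(m))^{O(1)}$. In both cases $r(m)=O(\log(m\,t(m)))$, as
  claimed.

  Now let $\calR$ be pure. If its rank is bounded, then there is nothing to
  prove. Inserting an entry creates at most two new gaps, so $r(m+1)\le r(m)+2$.
  Hence, if the rank is unbounded, then $N(m)$ takes every nonnegative integer
  value. In particular, it takes the infinitely many values of $N$ that ETH
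  provides for our \textsc{3-SAT} algorithm.
\end{proof}

\subsection{All Scoring Rules}

We now put the upper and the lower bounds together.

\begin{theorem}\label{thm:class}
  Assume ae-ETH. For every scoring rule $\calR$, the \dsb{} problem for $\calR$
  is:
  \begin{enumerate}
  \item \np-complete if and only if $\calR$ has polynomially large rank;
  \item solvable in time $2^{(\log|I|)^{O(1)}}$ if and only if $r(m)$ is bounded
    by a polynomial in $\log m$;
  \item in \p{} if $r(m)=O(1)$, and in \p{} only if $r(m)=O(\log m)$.
  \end{enumerate}
  The three ``if'' statements hold unconditionally.
\end{theorem}
\begin{proof}
  The ``if'' statements follow from Theorems~\ref{thm:alg} and~\ref{thm:np}. The
  ``only if'' statements in the last two items follow from Theorem~\ref{thm:eth},
  since the instances considered there have length polynomial in $m$.

  Suppose that the problem is \np-hard. Then for some integer $a\geq1$ there is a
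  reduction from \textsc{3-SAT} that runs in time at most $N^a$ on formulas with
  at most $N$ clauses, for all $N\ge2$. If the rank is not polynomially large,
  then there are infinitely many $m$ with $\max_{m'\le m}r(m')<m^{1/(2a)}$. For
  such an $m$, let $N=\lfloor m^{1/a}\rfloor$. The reduction maps each formula
  with at most $N$ clauses to an instance with at most $m$ candidates and at most
  $m$ voters. The algorithm from Theorem~\ref{thm:alg} solves this instance in
  time $2^{O(\sqrt N\log N)}$. This happens for infinitely many $N$, which
  contradicts ae-ETH.
\end{proof}

To apply the classification to specific rules, we need a lower bound on the rank.

\begin{lemma}\label{lem:count}
  If some $D$ entries of a scoring vector $\alpha$ of length $m$ have $2^D$
  distinct subset sums, then
  $\rank(\alpha)\ge(D-\log_2(D+1))/\log_2(2m^2+1)$.
\end{lemma}
\begin{proof}
  A sum of $j\le D$ entries equals $j\alpha_m$ plus a sum of at most $m^2$ gaps.
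  Hence $2^D\le(D+1)(2m^2+1)^{\rank(\alpha)}$.
\end{proof}

\begin{corollary}\label{cor:inter}
  Consider the pure scoring rule with vectors $(2^{k-1},\ldots,2,1,0,\ldots,0)$,
  where $k=\lfloor\frac12\ln^3m\rfloor$. Under ETH, \dsb{} for this rule is
  neither in \p{} nor \np-hard.
\end{corollary}
\begin{proof}
  The derivative of $\frac12\ln^3m$ is below one for $m\ge1$, so the rule is well
  defined and pure. Its rank is at most $k$, so Theorem~\ref{thm:alg} gives a
  quasi-polynomial algorithm, and \np-hardness would contradict ETH. By
  Lemma~\ref{lem:count} we have $r(m)=\Omega(\log^2m)$, so Theorem~\ref{thm:eth}
  excludes polynomial time.
\end{proof}

The last item of Theorem~\ref{thm:class} leaves a range between its two
thresholds. In this range, the rank alone does not decide membership in \p{}
(unless $\fpt=\wone$).

\begin{theorem}\label{thm:sharp}
  There is a scoring rule with $r(m)=\Theta(\log m)$ for which \dsb{} is in \p.
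  On the other hand, let $f\colon\mathbb N\to\mathbb N$ be nondecreasing,
  unbounded, and computable in time polynomial in its argument. There is a
  scoring rule with $r(m)\le f(m)$ for which \dsb{} is not in \p{} unless
  $\fpt=\wone$.
\end{theorem}
\begin{proof}
  For the first claim we take the vectors with gaps $1,2,\ldots,m-1$. Their
  entries are at most $m^2$, and $3^{r(m)}\ge m-1$ because the gaps are distinct.

  For the second claim, fix $m\ge2$. Let $N$ be the largest integer with
  $4N^5+2\le m$, and let $k=\min(N,\lfloor\sqrt{f(m)}\rfloor)$. If $k<2$, then we
  let $\alpha^m$ be constant. Otherwise let $e_{ij}$, for $i,j\in[k]$, be the
  numbers $m^0,\ldots,m^{k^2-1}$. For $a,b\in[N]$ we define the \emph{items}
  \[
    x_{i,a}=e_{ii}+a\sum_{j\ne i}e_{ij},\qquad
    y_{i,a,j,b}=(3N-a)e_{ij}+(3N-b)e_{ji}\quad(i<j).
  \]
  The coefficients of all the items sum to at most $k^2N^2+3k^2N^3\le m-2$. We
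  write each item as a block that lists each $e_{ij}$ as many times as its
  coefficient. The gaps of $\alpha^m$ are a zero, followed by all these blocks,
  followed by zeros. Then $r(m)\le k^2\le f(m)$, and each item and each $e_{ij}$
  is a plain move.

  We reduce from \textsc{Clique}, which is \wone-hard when parameterized by the
  clique size. Let $G$ have vertex set $[N_0]$, and let the clique size be $k_0$,
  where $2\le k_0\le N_0$. Let $m_0$ be the least integer with $f(m_0)\ge k_0^2$,
  and let $m=\max(m_0,4N_0^5+2)$. Then $N\ge N_0$ and $k\ge k_0$. We form an
  instance of \ssum{} for $\alpha^m$. Its list has all items $x_{i,a}$ and those
  items $y_{i,a,j,b}$ for which $j>k_0$ or $\{a,b\}$ is an edge of $G$. Its
  target is $\sum_ie_{ii}+3N\sum_{i\ne j}e_{ij}$.

  No carries occur in base $m$, so we may compare coefficients. Those of the
  $e_{ii}$ force a solution to take exactly one item $x_{i,a_i}$ for each $i$.
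  For $i<j$, the $y$-items must then contribute $3N-a_i$ copies of $e_{ij}$ and
  $3N-a_j$ copies of $e_{ji}$. Each $y$-item for this pair contributes at least
  $2N$ copies of both, so the solution takes exactly $y_{i,a_i,j,a_j}$. Thus a
  solution exists if and only if $G$ has a clique $a_1,\ldots,a_{k_0}$. As $m_0$
  depends on $k_0$ only, Lemma~\ref{lem:embed} turns a polynomial-time bribery
  algorithm into an \fpt{} algorithm for \textsc{Clique}.
\end{proof}

\subsection{The Holonomic Family of Rules}

The hard rules from Corollary~\ref{cor:inter} and Theorem~\ref{thm:sharp} rely on
padding. We now show that rules given by recurrences do not behave in this way. A
sequence $u=(u_0,u_1,\ldots)$ of rationals is \emph{holonomic} if there are
integer polynomials $P_0,\ldots,P_s$, with $P_s\ne0$, such that
\begin{equation}\label{eq:rec}
  P_0(i)u_i+P_1(i)u_{i+1}+\cdots+P_s(i)u_{i+s}=0\qquad\text{for all }i\ge0.
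\end{equation}
The rule $\calR_u$ uses, for $m$ candidates, the numbers $u_0,\ldots,u_{m-1}$ in
nonincreasing order. Examples include $k$-Approval and $k$-Veto for each fixed
$k$, Borda, Dowdall, and the rules whose scores are the powers of a rational
number, the Fibonacci numbers, or the factorials.

Let $L_m$ be the least common denominator of $u_0,\ldots,u_m$, and let
$M_m=\max(1,|u_0|,\ldots,|u_m|)$. For all large $i$ we can solve \eqref{eq:rec}
for $u_{i+s}$. So there is a constant $C$ such that
\begin{equation}\label{eq:step}
  L_i\le(i+1)^CL_{i-1}\quad\text{and}\quad M_i\le(i+1)^CM_{i-1}
  \qquad\text{for all }i\ge1.
\end{equation}
In particular, the scores have $O(m\log m)$ bits and can be computed in
polynomial time, so $\calR_u$ is a pure scoring rule. We say that $u$ is
\emph{eventually quasi-polynomial} if, for some modulus, on each residue class it
agrees with a polynomial in $i$ for all large $i$.

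\begin{theorem}\label{thm:holo}
  Let $u$ be a holonomic sequence. If $u$ is eventually quasi-polynomial, then
  \dsb{} for $\calR_u$ is in \p. Otherwise it is \np-complete and, under ETH, it
  cannot be solved in time $2^{o(m/\log^2m)}\cdot|I|^{O(1)}$.
\end{theorem}

The proof rests on the following variant of the results of Bell et
al.~\cite{BNZ,BCNZ}. We need a bound for all large $m$ and all holonomic
sequences, so we include a direct proof of this form.

\begin{lemma}\label{lem:gap}
  If $u$ is holonomic but not eventually quasi-polynomial, then there is $c>0$
  such that $L_mM_m\ge2^{cm}$ for all sufficiently large $m$.
\end{lemma}
\begin{proof}
  Let $S$ be the shift operator, $(Sw)_i=w_{i+1}$. All constants below depend on
  $u$ only. There are two cases.\medskip

  \noindent\textbf{Case 1:}\quad Some tail of $u$ satisfies a nontrivial linear
  recurrence with constant rational coefficients. Then
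  $u_i=\sum_\lambda R_\lambda(i)\lambda^i$ for large $i$, where the $\lambda$ are
  distinct nonzero algebraic numbers and the $R_\lambda$ are nonzero polynomials
  with algebraic coefficients. As $u$ is not eventually quasi-polynomial, some
  $\lambda$ is not a root of unity. By Kronecker's theorem, either $\lambda$ is
  not an algebraic integer or it has a conjugate of modulus greater than one. So
  $|\lambda|_*>1$ for some absolute value $|\cdot|_*$ on the algebraic numbers
  that extends a $p$-adic or the ordinary absolute value of $\mathbb Q$. For a
  suitable constant multiple $F$ of
  \[
    (z-\lambda)^{\deg R_\lambda}
    \prod_{\lambda'\ne\lambda}(z-\lambda')^{1+\deg R_{\lambda'}},
  \]
  we have $(F(S)u)_i=\lambda^i$ for large $i$. Taking $i=m-\deg F$, we obtain
  $|\lambda|_*^m=O(\max_{j\le m}|u_j|_*)=O(L_mM_m)$.\medskip

  \noindent\textbf{Case 2:}\quad No tail of $u$ satisfies such a recurrence. Let
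  $e$ be the largest degree of the $P_j$. By shifting the index in \eqref{eq:rec}
  and multiplying by $i$, we may assume that $s,e\ge1$. For a sequence $w$ we
  write
  \[
    (\calL w)_i=\sum_{j=0}^sP_j(i)w_{i+j}=\sum_{h=0}^ei^h(\chi_h(S)w)_i,
  \]
  where the $\chi_h$ are integer polynomials of degree at most $s$, and
  $\chi=\chi_e$ is nonzero. Let $\theta=z\frac{d}{dz}$. For every polynomial $F$
  we have
  \begin{equation}\label{eq:comm}
    (F(S)\calL w)_i=\sum_{h=0}^e\sum_{a=0}^h\binom ha i^{h-a}
    \bigl((\chi_h\cdot\theta^aF)(S)w\bigr)_i.
  \end{equation}
  Indeed, for $F=z^b$ this is the binomial expansion of $(i+b)^h$, and both sides
  are linear in $F$.

  We first show that the sequences $v^k=\chi(S)^ku$ become small as $k$ grows.
  Let $k>e$. By induction on $a\le e$, we have
  $\theta^a\chi^{k-1}=\chi^{k-1-a}Q_{k,a}$, where $Q_{k,a}$ has degree at most
  $as$ and coefficients of size $O(k^a)$. We apply \eqref{eq:comm} with $w=u$,
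  $F=\chi^{k-1}$, and $i\ge1$. The left-hand side is zero, and the term with
  $(h,a)=(e,0)$ is $i^ev^k_i$. For each other term, put $t=a$ if $h=e$, and
  $t=a+1$ if $h<e$. Then $t\in[e]$, the power of $i$ in the term is at most
  $i^{e-t}$, and it multiplies $(Q(S)v^{k-t})_i$ for a polynomial $Q$ of degree
  at most $ts$ with coefficients of size $O(k^t)$. Hence there is a constant $A$
  such that
  \begin{equation}\label{eq:decay}
    |v^k_i|\le A\sum_{t=1}^e(k/i)^t\max_{0\le b\le ts}|v^{k-t}_{i+b}|.
  \end{equation}

  Fix $\eta>0$ with $A\sum_{t=1}^e(4\eta)^t\le1$ and $\eta s\le\frac1{10}$. Let
  $m$ be large, $\kappa=\lfloor\eta m\rfloor$, and $i_0=\lceil m/2\rceil$. For
  $0\le k\le\kappa$, let $\mu_k$ be the maximum of $|v^k_i|$ over
  $i_0\le i\le m-ks$. There is a constant $A'$ such that $\mu_k\le A'2^{-k}M_m$
  for $k\le e$. For $e<k\le\kappa$, inequality \eqref{eq:decay} gives
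  $\mu_k\le A\sum_{t=1}^e(2\eta)^t\mu_{k-t}$. By induction and the choice of
  $\eta$, the bound $\mu_k\le A'2^{-k}M_m$ holds for all $k\le\kappa$.

  We claim that $A'L_mM_m\ge2^\kappa$, which proves the lemma. Suppose otherwise.
  For $i_0\le i\le m-\kappa s$, the number $L_mv^\kappa_i$ is an integer of
  absolute value less than one, so $v^\kappa_i=0$. Let $(w_i)_{i\ge i_0}$ be the
  solution of $\chi(S)^\kappa w=0$ whose first $\kappa\deg\chi$ terms agree with
  $u$. Then $w_i=u_i$ for $i_0\le i\le m-\kappa s$, and hence $(\calL w)_i=0$ for
  $i_0\le i\le m-\kappa s-s$. As $2\kappa s\le m/5$ and $m$ is large, these are
  at least $(\kappa+e)s$ consecutive indices.

  For $a\le e$, the polynomial $\theta^a\chi^{\kappa+e}$ is divisible by
  $\chi^\kappa$. So \eqref{eq:comm} gives $\chi(S)^{\kappa+e}\calL w=0$. This is
  a constant-coefficient recurrence of order at most $(\kappa+e)s$ for $\calL w$,
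  and so $(\calL w)_i=0$ for all $i\ge i_0$. Thus $w$ and $u$ both satisfy
  \eqref{eq:rec} from index $i_0$ on, and they agree on the first $s$ of these
  indices. Since $m$ is large, $P_s$ has no roots $i\ge i_0$, so $u_i=w_i$ for
  all $i\ge i_0$. This contradicts the assumption of Case~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holo}]
  If $u$ is eventually quasi-polynomial, then the polynomials involved take
  rational values at infinitely many integers, so they have rational
  coefficients. Hence $L_m$ is bounded and $M_m$ is polynomially bounded, and the
  second bound of Theorem~\ref{thm:alg} applies with $k=1$.

  Otherwise, by Lemma~\ref{lem:gap}, for each large $m$ we have $L_m\ge2^{cm/2}$
  or $M_m\ge2^{cm/2}$. In both cases we find $\Omega(m/\log m)$ terms among
  $u_0,\ldots,u_m$ with distinct subset sums.

  If $L_m\ge2^{cm/2}$, then we take the terms $u_i$, $i\in[m]$, with
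  $L_i>L_{i-1}$. By \eqref{eq:step}, there are $\Omega(m/\log m)$ of them. Such a
  term is not an integer multiple of $1/L_{i-1}$, so it is not an integer
  combination of earlier terms. Hence the subset sums are distinct.

  If $M_m\ge2^{cm/2}$, then we put $y_0=M_0$. Given $y_t$, we take the first term
  $u_i$ with $|u_i|\ge2y_t$, provided that there is one with $i\le m$, and we put
  $y_{t+1}=|u_i|$. As $M_{i-1}<2y_t$, inequality \eqref{eq:step} gives
  $y_{t+1}\le2(m+1)^Cy_t$. The process stops only when $2y_t>M_m$, so it takes
  $\Omega(m/\log m)$ terms. The absolute value of each exceeds the sum of the
  absolute values of its predecessors, so the subset sums are distinct.

  By Lemma~\ref{lem:count}, we get $r(m+1)=\Omega(m/\log^2m)$ for all large $m$.
  Since $\calR_u$ is pure, Theorems~\ref{thm:np} and~\ref{thm:eth} give the two
  claims.
\end{proof}

The sequence $u_i=1/(i+1)$ satisfies $(i+2)u_{i+1}=(i+1)u_i$, and the sequence
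$u_i=\lambda^i$ satisfies $u_{i+1}=\lambda u_i$. For positive $\lambda\ne1$,
neither is eventually quasi-polynomial.

\begin{corollary}
  \dsb{} is \np-complete for the Dowdall rule and, for each positive rational
  $\lambda\ne1$, for the rule with scores $1,\lambda,\ldots,\lambda^{m-1}$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We have related the complexity of \dsb{} for an arbitrary scoring rule to the
rank of its vectors. Table~\ref{tab:results} summarizes the outcome. For
holonomic rules, the unary condition of Kaczmarczyk and Faliszewski~\cite{KF} is
the exact boundary of polynomial time, unless $\p=\np$. For general rules it is
not, because huge scores are harmless as long as the rank is bounded.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
  \toprule
  Scoring rule & Complexity & Assumption\\
  \midrule
  rank $O(1)$ & \p & none\\
  rank not $O(\log m)$ & not in \p & ae-ETH\\
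  rank polylogarithmic & quasi-polynomial & none\\
  rank not polylogarithmic & not quasi-polynomial & ae-ETH\\
  rank polynomially large & \np-complete & none\\
  rank not polynomially large & not \np-hard & ae-ETH\\
  \midrule
  holonomic, eventually quasi-polynomial & \p & none\\
  all other holonomic rules & \np-complete & none\\
  \bottomrule
\end{tabular}
\caption{\label{tab:results}\dsb{} for scoring rules, with binary prices, in the
unique-winner model.}
\end{table}

Three questions remain. First, is there a finer invariant that characterizes
polynomial time among the rules of unbounded but at most logarithmic rank?
Second, our reductions limit how far each voter may shift $d$, and we do not know
if the classification survives for all-or-nothing prices. Third, it would be
interesting to see if the rank also governs other destructive problems with
prices, such as priced bribery and priced voter control.

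\end{document}
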